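# Uniform central limit theorems for pregaussian classes: the critical dimension is four

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a linear density estimator can satisfy the uniform central limit theorem over every uniformly bounded pregaussian class, when the density is smooth but may vanish. On $\mathbb R^d$ with $d\le4$, one kernel estimator does so at every Schwartz density. For $d\ge5$, no linear estimator whose kernel has $L^1$ norm $O(\sqrt n)$ does. In these dimensions, one analytic density and one pregaussian class of sets defeat every integrable kernel and every nonrandom bandwidth sequence tending to zero. On the circle, for densities with Fourier coefficients $O(|k|^{-\alpha})$, $\alpha>3/2$, a suitably truncated Fourier series estimator has the property exactly when the density is positive almost everywhere. This fails for square partial sums in dimension two.

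*Keywords and phrases:* smoothed empirical processes, pregaussian classes, linear density estimators, lower bounds, square roots of nonnegative functions.

## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are independent observations from a law $P$ with density $p$ on $\mathbb R^d$ or on a torus. A density estimator is *linear* if

$$\widehat p_n(x)=\frac1n\sum_{i=1}^nk_n(X_i,x),\qquad \Lambda_n:=1\vee\sup_y\int|k_n(y,x)|\,dx<\infty, \tag{1}$$

for a nonrandom measurable function $k_n$, which may change sign. The associated smoothed empirical process is

$$\widehat{\mathbb G}_n(f)=\sqrt n\int f(x)\{\widehat p_n(x)-p(x)\}\,dx,\qquad f\in\mathcal F.$$

Its natural limit is the centered Gaussian process $\mathbb G_P$ with covariance $Pfg-PfPg$. The class $\mathcal F$ is $P$-pregaussian if $\mathbb G_P$ has a tight version in $\ell^\infty(\mathcal F)$. We say that an estimator satisfies the *pregaussian CLT at $p$* if $\widehat{\mathbb G}_n$ converges weakly to $\mathbb G_P$ in $\ell^\infty(\mathcal F)$ for every uniformly bounded $P$-pregaussian class $\mathcal F$.

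Early limit theorems for $\widehat{\mathbb G}_n$ concern Donsker classes [15, 16]. Radulović and Wegkamp [11, 12] found that smoothing can make the Donsker assumption unnecessary. In [13] they obtained convergence over bounded pregaussian classes on the line, under smoothness and tail conditions, for nonnegative kernels and with no lower bound on $p$. They also treated Fourier series estimators when $1/p$ is bounded or integrable.

Other work beyond Donsker classes makes use of the class at hand. Giné and Nickl [5] handle kernel estimators on $\mathbb R^d$ for classes with additional structure, and their method is applied to inverse problems in [9, 14]. Mendelson and Zinn [8] remark that the technique of [11, 12] does not appear to extend to the plane. They construct instead a modified empirical process that depends on the class and its $L^2(P)$ geometry, as does the recent estimator of Bartl and Mendelson [1].

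We determine the dimensions in which the principle of [13] survives: a linear estimator, a smooth density that may vanish, and an arbitrary bounded pregaussian class. It survives for $d\le4$, using kernels of higher order (Theorem 10). For $d\ge5$ it fails for every linear estimator with $\Lambda_n=O(\sqrt n)$ (Theorem 1 and Corollary 2). Extra smoothness and light tails cannot help, because the counterexample is a polynomial times a Gaussian density. In contrast with the negative result of Bickel and Ritov [2] on plug-in estimation, we do not ask the estimator to attain any rate as an estimator of the density.

Section 2 contains the lower bound and a general criterion for weak convergence. Section 3 deals with Fourier series estimators, for which the corresponding change occurs between dimensions one and two. Section 4 deals with kernel estimators. Each section closes with its proofs.

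## 2. General results

We write $|x|$ for the maximum norm, $\|f\|_P$ for the $L^2(P)$ norm and $\|Z\|_{\mathcal F}=\sup_{f\in\mathcal F}|Z(f)|$. Sets are identified with their indicators. Put

$$T_nf(y)=\int k_n(y,x)f(x)\,dx,\qquad \xi_n=\sqrt n(\widehat p_n-\mathbb E\widehat p_n),\qquad \sigma_n^2(x)=\mathbb Ek_n(X_1,x)^2 .$$

Then $\mathbb E\xi_n(x)^2\le\sigma_n^2(x)$, and the centered process is

$$\widehat{\mathbb G}^0_n(f)=\int f\xi_n=\frac1{\sqrt n}\sum_{i=1}^n\{T_nf(X_i)-PT_nf\}.$$

Its supremum over a uniformly bounded class is a continuous function of $\xi_n\in L^1$, and is therefore measurable.

Let $\varphi$ be the standard normal density. For $\theta\in\mathbb R^d$, let $P_\theta$ have density

$$p_\theta(x)=\prod_{j=1}^d(x_j-\theta_j)^2\varphi(x_j-\theta_j).$$

**Theorem 1.** *Let $d\ge5$. There is a countable $P_0$-pregaussian class $\mathcal C$ of finite unions of boxes in $[0,1)^d$ with the following property. Consider any estimator (1) such that*

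*(A1) $\Lambda_n=O(\sqrt n)$;*

*(A2) $\int q\,T_n1_Q\to\int_Qq$ for every cube $Q$ and every density $q\in C_c^\infty(\mathbb R^d)$.*

*Then:*

*(a) If $k_n(y,x)$ depends only on $x-y$, then no subsequence of $\|\widehat{\mathbb G}_n\|_{\mathcal C}$ is bounded in probability under $P_0$.*

*(b) In general, for all $\theta$ outside a meagre subset of $\mathbb R^d$, the sequence $\|\widehat{\mathbb G}_n\|_{\mathcal C+\theta}$ is not bounded in probability under $P_\theta$.*

The translated class $\mathcal C+\theta$ is of course $P_\theta$-pregaussian.

**Corollary 2.** *There exists a linear estimator on $\mathbb R^d$ with $\Lambda_n=O(\sqrt n)$ that satisfies the pregaussian CLT at every Schwartz density if and only if $d\le4$.*

**Examples.** Condition (A2) is asymptotic unbiasedness. Condition (A1) corresponds to the bound on the summands in [13, Theorem 1]. Both hold for $k_n(y,x)=h_n^{-d}K((x-y)/h_n)$ whenever $K\in L^1$, $\int K=1$ and $h_n\to0$, at any speed. Part (a) also covers bandwidth matrices tending to zero. Part (b) covers regular histograms and projections on compactly supported wavelets, as the resolution increases.

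**Remark.** The number four has the following informal explanation. Near the hyperplane $x_1=0$, the density $p_0$ is of order $x_1^2$. For a kernel estimator, however, $\xi_n$ is of order $h^{1-d/2}$ throughout the layer $|x_1|\le h$. The layer therefore carries noise of total size $h^{2-d/2}$. If $d>4$, a much thinner layer still carries unbounded noise, while $\mathbb G_P$ is negligible on it.

We now give the criterion used for the positive results. Let $W$ be the isonormal Gaussian process on $L^2(P)$. Let $w(\mathcal H)$ be the supremum of $\mathbb E\|W\|_{\mathcal H_0}$ over finite $\mathcal H_0\subset\mathcal H$, and put

$$\mathcal F_\delta=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_P\le\delta\}.$$

**Theorem 3.** *Let $\mathcal F$ be $P$-pregaussian with $\|f\|_\infty\le1$ for all $f\in\mathcal F$. Let $\Lambda_n=O(n^{1/4})$ and $r_n^2=\Lambda_n/\sqrt n$. Assume that*

*(B1) $\|T_nf-f\|_P\to0$ for each $f\in\mathcal F$;*

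*(B2) $\lim_{\delta\to0}\limsup_nw(T_n\mathcal F_\delta)=0$;*

*(B3) $\mathbb E\sup\{|\widehat{\mathbb G}_n^0(f)|:\|f\|_\infty\le4,\ \|f\|_P\le r_n\}\to0$.*

*Then $\widehat{\mathbb G}^0_n$ converges weakly to $\mathbb G_P$ in $\ell^\infty(\mathcal F)$.*

This is a variant of [13, Theorem 1] and [5, Theorem 3], and the argument goes back to Giné and Zinn [6]. Condition (B2) takes the place of the comparison $\|T_nf\|_P\lesssim\|f\|_P$ in [13], which is not available near a zero of $p$.

### Proofs

We use three standard facts about Gaussian processes; see [7].

- A uniformly bounded pregaussian class satisfies $w(\mathcal F_\delta)\to0$ as $\delta\to0$, and its $L^2(P)$ metric entropy at radius $r$ is $o(r^{-2})$.
- If two centered Gaussian processes vanish at a common index and the first has smaller $L^2$ increments, then its expected supremum norm is at most twice that of the second (Sudakov–Fernique).
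- A uniformly bounded union of finite classes $\mathcal H_l$ is pregaussian if $\mathbb E\sup_{l\ge l_0}\|W\|_{\mathcal H_l}\to0$ as $l_0\to\infty$.

Let $\varepsilon_i$ be independent random signs, independent of the sample, and put $Z_n(f)=n^{-1/2}\sum_i\varepsilon_iT_nf(X_i)$.

**Lemma 4.** *Assume (A1), and let $\mathcal F$ be countable and uniformly bounded. If $\|\widehat{\mathbb G}_n\|_{\mathcal F}$ is bounded in probability along a subsequence, then $\sqrt n\sup_{\mathcal F}|PT_nf-Pf|$ and $\mathbb E\|Z_n\|_{\mathcal F}$ are bounded along it.*

*Proof.* Let $V_n$ be the difference of two independent copies of $\widehat{\mathbb G}_n$. It is a sum of independent symmetric terms of norm $O(1)$. By the Hoffmann-Jørgensen inequality [7, Proposition 6.8], the expected norm of such a sum is at most a constant times the sum of a fixed quantile of its norm and the bound on the terms. So $\mathbb E\|V_n\|_{\mathcal F}$ is bounded.

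Jensen's inequality then bounds $\mathbb E\|\widehat{\mathbb G}_n^0\|_{\mathcal F}$. Hence the nonrandom difference $\widehat{\mathbb G}_n-\widehat{\mathbb G}^0_n$ is bounded. Another use of Jensen's inequality gives $\mathbb E\|Z_n\|_{\mathcal F}\le\mathbb E\|V_n\|_{\mathcal F}+\sup_{\mathcal F}|PT_nf|$. □

**Lemma 5.** *Let $u$ be a bounded measurable map into a finite-dimensional normed space, and let $B$ be a measurable set. Then*

$$\mathbb E\Big\|\frac1{\sqrt n}\sum_i\varepsilon_iu(X_i)\Big\|\ge\frac{\sqrt n}{1+nP(B)}\int_B\|u\|\,dP. \tag{2}$$

*If $u$ is real valued, then also*

$$\mathbb E\Big|\frac1{\sqrt n}\sum_i\varepsilon_iu(X_i)\Big|\ge\Big\{\frac{n}{3(1+nP(B))}\Big\}^{1/2}\int_B|u|\,dP. \tag{3}$$

*Proof.* Let $N$ be the number of observations in $B$, let $\Sigma=\sum_i1_B(X_i)\|u(X_i)\|$, and read $0/0$ as $0$. Given the sample, the expected norm of $\sum_i\varepsilon_iu(X_i)$ is at least $\max_i\|u(X_i)\|\ge\Sigma/N$. In the real case it is at least $\Sigma/\sqrt{3N}$, by the Khinchine and Cauchy–Schwarz inequalities.

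Let $N'$ be binomial with parameters $n-1$ and $P(B)$. For $\gamma\in\{1/2,1\}$,

$$\mathbb E[\Sigma N^{-\gamma}]=n\,\mathbb E(1+N')^{-\gamma}\int_B\|u\|\,dP\ge n(1+nP(B))^{-\gamma}\int_B\|u\|\,dP,$$

by Jensen's inequality. □

*Construction of $\mathcal C$.* Since $d>4$, we can fix numbers $\kappa,\tau,\lambda$ with

$$\frac{d-1}3<\kappa<\frac d2-1,\qquad \kappa+2<\tau<\lambda<\frac d2+1. \tag{4}$$

Note that $\kappa>1$ and $\lambda<d-1$. For $h=2^{-l}$, $l\ge2$, let $t_h$ be the power of two in $(h^\kappa/2,h^\kappa]$. A *$j$-plate* is a box whose $j$th side is $[0,t_h)$ and whose other sides are dyadic subintervals of $[0,1)$ of length $h$. Define two kinds of finite classes:

- for $1\le j\le d$, the class $\mathcal C_{h,j}$ consists of all unions of $j$-plates;
- the class $\mathcal C_{h,0}$ consists of all unions of at most $\lceil h^{-\lambda}\rceil$ dyadic cubes in $[0,1)^d$ whose first side is $[3h,4h)$.

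Let $\mathcal C$ be the union of all these classes.

There are $h^{1-d}$ $j$-plates, each of $P_0$-measure at most $t_h^3h^{d-1}$. Each cube used in $\mathcal C_{h,0}$ has measure $O(h^{d+2})$. Therefore

$$w(\mathcal C_{h,j})\le h^{(3\kappa-d+1)/2},\qquad w(\mathcal C_{h,0})\lesssim h^{d/2+1-\lambda}\sqrt{\log(1/h)}.$$

By (4), both bounds are summable over dyadic $h$. Hence $\mathcal C$ is $P_0$-pregaussian.

Set $R_n(\theta)=\mathbb E_\theta\|Z_n\|_{\mathcal C+\theta}$. The next lemma is the main step. If $R_n$ is bounded, the plates prevent the estimator from moving mass over short distances, and the cubes prevent it from leaving the mass in place.

**Lemma 6.** *Under (A2), $R_n^*:=\sup_{\theta\in U}R_n(\theta)\to\infty$ for every nonempty open $U\subset\mathbb R^d$.*

*Proof.* Choose a dyadic cube $Q_0=a+[0,\eta)^d$ with $\eta\le1/4$ and $a+[-\eta,\eta]^d\subset U$. Constants in this proof may depend on $\eta$, $d$ and the numbers in (4).

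For $|u-a_j|\le\eta$, let $\theta(j,u)\in U$ have $j$th coordinate $u$ and remaining coordinates $a_i-\eta$. Then

$$p_{\theta(j,u)}(y)\asymp(y_j-u)^2\qquad\text{if }\operatorname{dist}(y,Q_0)\le\eta/2. \tag{5}$$

For dyadic $h\le\eta/16$, let $\mathcal D_h$ be the partition of $Q_0$ into cubes of side $h$. Write $cQ$ for the concentric dilate of $Q$. Choose smooth functions $\rho_Q$ with $1_{3Q}\le\rho_Q\le1_{5Q}$, and define

$$S_n(h)=\sum_{Q\in\mathcal D_h}\int\rho_Q(y)\,T_n1_Q(y)\,dy.$$

By (A2), $S_n(h)\to\eta^d$ for each fixed $h$.

*Step 1: consecutive scales.* If $Q'$ is the dyadic parent of $Q$, then $|\rho_{Q'}-\rho_Q|\le1_{11Q\setminus3Q}$. Let $B_{Q,j}$ consist of those $y\in11Q$ for which $y_j$ is at distance at least $h$ from the $j$th side of $Q$. These $d$ sets cover $11Q\setminus3Q$. By linearity,

$$|S_n(2h)-S_n(h)|\le\sum_{j=1}^d\sum_{Q\in\mathcal D_h}\int_{B_{Q,j}}|T_n1_Q|\,dy. \tag{6}$$

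Fix $j$ and $u\in t_h\mathbb Z\cap[a_j,a_j+\eta)$, and take $\theta=\theta(j,u)$. For each $Q\in\mathcal D_h$ whose $j$th side contains $u$, let

$$A_{Q,u}=Q\cap\{u\le x_j<u+t_h\}.$$

The sets $A_{Q,u}-\theta$ are disjoint $j$-plates. Grouping them by the sign of $Z_n(A_{Q,u})$ gives $\sum_Q|Z_n(A_{Q,u})|\le2\|Z_n\|_{\mathcal C+\theta}$.

On $B_{Q,j}$ we have $h\le|y_j-u|\le6h$. By (5), $p_\theta\asymp h^2$ there and $P_\theta(B_{Q,j})\lesssim h^{d+2}$. Now (3) yields

$$\sum_Q\int_{B_{Q,j}}|T_n1_{A_{Q,u}}|\,dy\lesssim R_n^*\,h^{-2}\big(n^{-1/2}+h^{(d+2)/2}\big).$$

Each $Q$ is the disjoint union of its slices $A_{Q,u}$, and $u$ takes at most $2h^{-\kappa}$ values. Summing over $u$ and $j$ in (6), we obtain

$$|S_n(2h)-S_n(h)|\lesssim R_n^*\big(n^{-1/2}h^{-2-\kappa}+h^{d/2-1-\kappa}\big). \tag{7}$$

*Step 2: a single scale.* Consider a layer of $\mathcal D_h$, that is, all its cubes with a given first side. Write this side as $[u+3h,u+4h)$ and take $\theta=\theta(1,u)$. By (5), $p_\theta\asymp h^2$ on $5Q$ for every $Q$ in the layer.

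Divide the layer into at most $\lceil h^{-\lambda}\rceil$ groups $\mathcal G$, each containing at most $2h^{1-d+\lambda}$ cubes. A union of at most one cube from each group belongs to $\mathcal C_{h,0}+\theta$. Hence

$$\sum_{\mathcal G}\mathbb E_\theta\max_{Q\in\mathcal G}|Z_n(Q)|\le2R_n^*.$$

Apply (2) to the vector $(T_n1_Q)_{Q\in\mathcal G}$, with the maximum norm and with $B=\bigcup_{Q\in\mathcal G}5Q$. Here $P_\theta(B)\lesssim h^{3+\lambda}$. The cubes $5Q$ have bounded overlap, so

$$\sum_{Q\text{ in the layer}}\int_{5Q}|T_n1_Q|\,dy\lesssim R_n^*\,h^{-2}n^{-1/2}(1+nh^{3+\lambda}).$$

There are at most $1/h$ layers. Therefore

$$|S_n(h)|\lesssim R_n^*\big(n^{-1/2}h^{-3}+\sqrt n\,h^\lambda\big). \tag{8}$$

*Step 3: summation.* Fix a dyadic $h_0\le\eta/16$ and choose dyadic numbers $\ell_n\asymp n^{-1/(2\tau)}$. Use (8) at $h=\ell_n$ and (7) for $\ell_n\le h<h_0$. Since $\kappa>1$, summing the geometric series gives

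$$|S_n(h_0)|\lesssim R_n^*\big(h_0^{d/2-1-\kappa}+\ell_n^{\tau-2-\kappa}+\ell_n^{\lambda-\tau}\big).$$

All three exponents are positive by (4), and the left side tends to $\eta^d$. Thus $\liminf_nR_n^*\gtrsim h_0^{-(d/2-1-\kappa)}$. Let $h_0\to0$. □

*Proof of Theorem 1.* In case (a), $R_n(\theta)$ does not depend on $\theta$. So $R_n(0)\to\infty$ by Lemma 6, and Lemma 4 applies.

For (b), note that $\theta\mapsto T_n1_{C+\theta}(y)$ is continuous and bounded by $\Lambda_n$, and that $\theta\mapsto p_\theta$ is continuous in $L^1$. Hence $\mathbb E_\theta\|Z_n\|_{\mathcal C'+\theta}$ is continuous in $\theta$ for each finite $\mathcal C'\subset\mathcal C$. It follows that $R_n$ is lower semicontinuous.

The sets $\{\theta:\sup_nR_n(\theta)\le L\}$, $L\in\mathbb N$, are therefore closed, and by Lemma 6 they have empty interior. Their union is meagre. Outside it, Lemma 4 gives the conclusion. □

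*Proof of Corollary 2.* Suppose such an estimator exists for some $d\ge5$. Lemma 4, applied to $\mathcal F=\{1_Q\}$ and to densities in $C_c^\infty$, shows that it satisfies (A2). Every $p_\theta$ is a Schwartz density, so Theorem 1(b) and Baire's theorem give a contradiction.

For $d\le4$, apply Theorem 10 with $s=5$, $\alpha=40$ and $h_n=n^{-1/9}$. □

*Proof of Theorem 3.* Condition (B1) gives convergence of the finite-dimensional distributions. Since $\mathcal F$ is totally bounded, it is enough, by (B2), to prove that

$$\limsup_n\mathbb E\|\widehat{\mathbb G}_n^0\|_{\mathcal F_\delta}\lesssim w(\mathcal F_\delta)+\limsup_nw(T_n\mathcal F_\delta). \tag{9}$$

Let $\mathcal N_n\ni0$ be a maximal $r_n$-separated subset of $\mathcal F_\delta$. Then $\log\#\mathcal N_n=o(r_n^{-2})$. By (B3), we may replace $\mathcal F_\delta$ by $\mathcal N_n$ on the left of (9).

Let $f$ be a difference of two distinct members of $\mathcal N_n$, and put $v(f)=\|T_nf\|_P^2+\|f\|_P^2\ge r_n^2$. Since $(T_nf)^2\le16\Lambda_n^2$, Chernoff's inequality gives

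$$\mathbb P\Big\{\frac1n\sum_iT_nf(X_i)^2>2v(f)\Big\}\le\exp\Big(-\frac{nr_n^2}{48\Lambda_n^2}\Big)=\exp(-r_n^{-2}/48).$$

For large $n$, the union $\Omega_n$ of these events has probability at most $\exp(-cn^{1/4})$.

By symmetrization, $\mathbb E\|\widehat{\mathbb G}^0_n\|_{\mathcal N_n}\lesssim\mathbb E\|Y_n\|_{\mathcal N_n}$, where $Y_n(f)=n^{-1/2}\sum_i\gamma_iT_nf(X_i)$ and the $\gamma_i$ are independent standard normal variables. The contribution of $\Omega_n$ is at most $2\Lambda_n\sqrt n\,\mathbb P(\Omega_n)\to0$.

Outside $\Omega_n$, the conditional increments of $Y_n$ are dominated by those of $\sqrt2\{W(T_nf)+W'(f)\}$, where $W'$ is an independent copy of $W$. The Sudakov–Fernique inequality now gives (9). □

## 3. Fourier density estimators

Let $\mathbb T=\mathbb R/\mathbb Z$. The Fourier series estimator with cutoff $m=m_n$ is (1) with

$$k_n(y,x)=D_m(x-y),\qquad D_m(t)=\frac{\sin((2m+1)\pi t)}{\sin\pi t}.$$

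**Theorem 7.** *Let $p$ be a density on $\mathbb T$ with Fourier coefficients $O(|k|^{-\alpha})$ for some $\alpha>3/2$. Let $nm^{1-2\alpha}\to0$ and $m\log m=o(\sqrt n)$. Then the Fourier series estimator satisfies the pregaussian CLT at $p$ if and only if $p>0$ almost everywhere.*

**Remark.** For arbitrary bounded pregaussian classes, [13, Corollary 4] assumes $\alpha>2$ and $\inf p>0$, while [13, Theorem 5] assumes $\alpha>4$ and $\int1/p<\infty$. It is argued there that the tails of $D_m$ make the estimator unsuitable for densities vanishing like $e^{-1/x}$. For uniformly bounded classes, Theorem 7 shows that such zeros do no harm. It applies, for instance, to $p(x)\propto\exp(-1/|\sin\pi x|)$. It says nothing about the unbounded classes that are also considered in [13].

In two dimensions, even a double zero of a trigonometric polynomial destroys the result.

**Theorem 8.** *On $\mathbb T^2$, let $p(x)=2\sin^2\pi x_1$ and $k_n(y,x)=D_m(x_1-y_1)D_m(x_2-y_2)$. There is a countable, uniformly bounded $P$-pregaussian class $\mathcal F$ such that $\|\widehat{\mathbb G}_n\|_{\mathcal F}$ is not bounded in probability for any sequence $m_n\to\infty$ with $m_n\le n$.*

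### Proofs

The positive result uses a classical fact about Hankel operators (see [10]): multiplication by an $H^{1/2}$ function commutes with a Fourier partial sum operator up to a Hilbert–Schmidt error of bounded norm. We apply it to $g=\sqrt p$, using the continuous version of $p$.

**Lemma 9.** *For $p$ as in Theorem 7, the function $\Phi(x,y)=|g(x)-g(y)|/|\sin\pi(x-y)|$ belongs to $L^2(\mathbb T^2)$.*

*Proof.* We may assume that $\gamma=\alpha-3/2<1$. For $0<|t|\le1/2$, write

$$\Delta p(x)=p(x+t)-p(x),\qquad \Delta^2p(x)=p(x+t)-2p(x)+p(x-t).$$

Parseval's identity gives $\|\Delta p\|_2\lesssim|t|$ and $\|\Delta^2p\|_2\lesssim|t|^{1+\gamma}$.

For an integer $N\ge1$, put $H(x)=N\sum_{|i|<N}|\Delta^2p(x+it)|$. Summing second differences gives

$$0\le p(x\pm Nt)\le p(x)\pm N\Delta p(x)+H(x),$$

so $N|\Delta p|\le p+H$. Where $H<p$, we have $(\Delta g)^2\le(\Delta p)^2/p\le2|\Delta p|/N$. Elsewhere, $(\Delta g)^2\le|\Delta p|\le2H/N$. Therefore

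$$\|\Delta g\|_2^2\lesssim|t|/N+N|t|^{1+\gamma}.$$

With $N=\lceil|t|^{-\gamma/2}\rceil$, the right side is $O(|t|^{1+\gamma/2})$. This is integrable against $dt/\sin^2\pi t$. □

*Proof of Theorem 7.* Since $\sqrt n\|\mathbb E\widehat p_n-p\|_2\lesssim\sqrt n\,m^{1/2-\alpha}\to0$, it suffices to consider $\widehat{\mathbb G}_n^0$.

Suppose that $p>0$ almost everywhere. We apply Theorem 3, with $\Lambda_n\lesssim\log m$. Condition (B1) holds because $p$ is bounded and $T_nf\to f$ in $L^2(dx)$. Put

$$\psi(\delta)=\sup\{\|f\|_2:\|f\|_\infty\le4,\ \|f\|_P\le\delta\}.$$

For every $b>0$ we have $\psi(\delta)^2\le16\operatorname{Leb}\{p<b\}+\delta^2/b$. Hence $\psi(\delta)\to0$ as $\delta\to0$.

Realize $W(f)$ as $W_0(gf)$, with $W_0$ isonormal on $L^2(dx)$. Write

$$g\,T_nf=T_n(gf)+C_nf.$$

The kernel of $C_n$ is bounded in absolute value by $\Phi$. So its Hilbert–Schmidt norm is at most $\|\Phi\|_2$, and $|W_0(C_nf)|\le\zeta_n\|f\|_2$ for a random variable $\zeta_n$ with $\mathbb E\zeta_n^2\le\|\Phi\|_2^2$. Since $T_n$ is a contraction of $L^2(dx)$, the Sudakov–Fernique inequality gives

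$$w(T_n\mathcal F_\delta)\le2w(\mathcal F_\delta)+\|\Phi\|_2\,\psi(\delta).$$

This proves (B2).

Next, the inequality $p(y)\le2p(x)+2(g(x)-g(y))^2$ implies

$$\sigma_n^2(x)\le2(2m+1)p(x)+2\int\Phi(x,y)^2\,dy.$$

Thus $\int\sigma_n^2/(1+mp)=O(1)$. By the Cauchy–Schwarz inequality with weight $1+mp$, the expectation in (B3) is at most a constant times $\{\psi(r_n)^2+mr_n^2\}^{1/2}$. This tends to zero, so sufficiency is proved.

Now suppose that $A=\{p=0\}$ has positive Lebesgue measure. The class $\mathcal F=\{f:|f|\le1_A\}$ is pregaussian with $\mathbb G_P=0$, and $\|\widehat{\mathbb G}_n^0\|_{\mathcal F}=\int_A|\xi_n|$. For $x\in A$ we have $\mathbb E\widehat p_n(x)\to0$ and

$$\sigma_n^2(x)\ge\int\sin^2((2m+1)\pi(x-y))\,p(y)\,dy\to\frac12.$$

The summands of $\xi_n(x)$ are $O(m/\sqrt n)=o(1)$. Lindeberg's theorem therefore gives $\liminf_n\mathbb E(1\wedge|\xi_n(x)|)\ge c>0$. By Fatou's lemma, the expectations of the bounded variables $\int_A(1\wedge|\xi_n|)$ stay away from zero. Hence $\|\widehat{\mathbb G}_n^0\|_{\mathcal F}$ does not tend to zero in probability. □

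*Proof of Theorem 8.* For each $m$ with $t:=m^{-2/5}\le1/8$, put $M=2m+1$ and $u_m(x)=\cos(M\pi x)1_{[0,t]}(x)$. Divide $\mathbb T$ into $2M$ equal arcs $I$, and define

$$f_{m,I}(x)=u_m(x_1)1_I(x_2),\qquad \mathcal H_m=\Big\{\sum_I\pm f_{m,I}\Big\},\qquad\mathcal F=\bigcup_m\mathcal H_m.$$

The variable $\|W\|_{\mathcal H_m}=\sum_I|W(f_{m,I})|$ is a sum of independent terms with second moments $O(t^3/m)$. Its mean is $O(m^{-1/10})$ and its variance is $O(m^{-6/5})$. The variances are summable, so $\mathbb E\sup_{m\ge m_0}\|W\|_{\mathcal H_m}\to0$. Thus $\mathcal F$ is pregaussian.

Uniformly for $y\in[1/4,3/4]$,

$$(D_m*u_m)(y)=\frac{t\sin(M\pi y)}{2\sin\pi y}+O(t^2+m^{-1}).$$

Also $D_m*1_I\ge1/\pi$ on $I$. The set $B=[1/4,3/4]\times I$ therefore satisfies $P(B)\le1/m$ and, for large $m$, $\int_B|T_nf_{m,I}|\,dP\gtrsim t/m$. Since $m\le n$, inequality (3) gives

$$\mathbb E\|Z_n\|_{\mathcal F}\ge\sum_I\mathbb E|Z_n(f_{m,I})|\gtrsim t\sqrt m=m^{1/10}\to\infty.$$

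As $\Lambda_n=O(\log^2n)$, Lemma 4 completes the proof. □

## 4. Kernel density estimators

Let $k_n(y,x)=h^{-d}K((x-y)/h)$ on $\mathbb R^d$, with $h=h_n$. If $r$ is the largest integer strictly below $s$, the $C^s$ norm is the sum of the supremum norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. We assume:

(C1) $M_v:=\|p\|_{C^s(v+[-3,3]^d)}\lesssim(1+|v|)^{-d-\alpha}$ for $v\in\mathbb Z^d$.

(C2) $K$ is bounded, vanishes outside $[-1,1]^d$ and has integral one. Its moments of all orders $j$ with $1\le j<s$ vanish.

No assumption is made on the zeros of $p$.

**Theorem 10.** *Let $d\le4$, and let $s,\alpha>0$ satisfy $d/s+d/\alpha<1$. Assume (C1), (C2) and*

$$nh_n^{2s}\to0,\qquad n^{1-d/\alpha}h_n^{2d}\to\infty. \tag{10}$$

*Then the kernel estimator satisfies the pregaussian CLT at $p$.*

**Remark.** The inequality $d/s+d/\alpha<1$ says exactly that the two requirements in (10) are compatible. For a compactly supported density, any smoothness $s>d$ suffices.

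**Remark.** For $d=1$ and $s\le2$, the conditions on $\alpha$ and $h_n$ agree with those of [13, Theorem 10]. That theorem is stated in terms of tail probabilities and smoothness of convolutions, and it allows kernels of unbounded support, so it is not contained in ours. Its proof needs $K\ge0$. This limits the order of the kernel to two, and hence limits (10) to $d=1$.

### Proofs

We must show that little noise falls on the points where $p$ is much smaller than its values within distance $h$. The starting point is that the square root of a smooth nonnegative function is semiconvex. This is a consequence of the sum-of-squares decomposition of Fefferman and Phong [4]. We give a direct proof, using estimates on Taylor coefficients of the kind that underlie their decomposition.

**Lemma 11.** *If $v\in C^4(\mathbb R)$ is positive and $|v^{(4)}|\le M$, then $(\sqrt v)''\ge-C\sqrt M$ for an absolute constant $C$.*

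*Proof.* After translating, and rescaling the argument and the function, it suffices to bound $(\sqrt v)''(0)$ from below when $v(0)=1$ and $M=24$. Let $1+at+bt^2+ct^3$ be the Taylor polynomial. Then $(\sqrt v)''(0)=b-a^2/4$, and

$$1+at+bt^2+ct^3+t^4\ge0\qquad\text{for all }t. \tag{11}$$

If $b\le1$, the choices $t=\pm1,\pm2$ show that $b\ge-2$ and that $|a|$ is bounded by an absolute constant.

If $b>1$, the choices $t=\pm b^{-1/2}$ and $t=\pm2b^{1/2}$ give

$$|a+c/b|\le3\sqrt b,\qquad |c+a/(4b)|\le3\sqrt b.$$

Hence $|a|\le8\sqrt b$ and $|c|\le5\sqrt b$. Taking $t=-a/(2b)$ in (11) now gives $0\le1-a^2/(4b)+576/b$, that is, $b-a^2/4\ge-576$. □

For a continuous function $g\ge0$, define

$$g_h(x)=\sup_{|z|\le h}g(x+z),\qquad B_{h,L}=\{x:g_h(x)>Lg(x)\}.$$

**Lemma 12.** *Let $d\le4$ and $d<s<d+1$. Let $q\ge0$ be supported in $[-3,3]^d$ with $\|q\|_{C^s(\mathbb R^d)}\le1$, and let $g=\sqrt q$. For $h\le1/2$ and $L\ge L_0$,*

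$$h^{-d/2}\int_{B_{h,L}}g_h\le C\big(Lh^{(s-d)/2}+L^{-1/2}\big),$$

*where $C$ and $L_0$ depend only on $d$ and $s$.*

*Proof. Step 1.* Put $\beta=s\wedge4$. We first show that

$$\int_{B_{h,4}}g_h\lesssim h^{\beta/2},\qquad 0<h\le1. \tag{12}$$

There is a positive function $v\in C^4$, constant outside $[-4,4]^d$, such that $|v-q|\lesssim h^s$ and all fourth derivatives of $v$ are $O(h^{\beta-4})$. For $d=4$, take $v=q+h^s$. For $d\le3$, take $v=q*\phi_h+Ch^s$ with $C$ large, where $\phi_h=h^{-d}\phi(\cdot/h)$ and $\phi$ is a smooth kernel satisfying (C2). Both estimates follow by subtracting the Taylor polynomial of $q$ inside the convolution.

Let $u=\sqrt v$, so that $|u-g|\lesssim h^{s/2}$. By Lemma 11, applied along lines, the function $V(x)=u(x)+\Gamma\sum_jx_j^2$ is convex for some $\Gamma\asymp h^{\beta/2-2}$. Hence

$$D(x,z)=V(x+z)+V(x-z)-2V(x)$$

is nonnegative, even and convex in $z$. The cube $\{|z|\le h\}$ lies in the convex hull of the points $\pm dhe_j$. On this cube, therefore, $D(x,z)\le\omega(x):=\sum_jD(x,dhe_j)$. Since $u(x-z)\ge0$, we have $u(x+z)\le2u(x)+D(x,z)$, and so

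$$g_h(x)\le2g(x)+\omega(x)+Ch^{s/2}. \tag{13}$$

Let $J=[-8,8]^d$. The function $u$ is constant outside $[-4,4]^d$ and $dh\le4$, so its second differences with step $dhe_j$ integrate to zero over $J$. It follows that $\int_J\omega\lesssim\Gamma h^2\lesssim h^{\beta/2}$.

On $B_{h,4}\subset J$, inequality (13) gives $g_h\le2\omega+2Ch^{s/2}$. This proves (12), and with it the lemma for $d\le3$.

*Step 2.* Let $d=4$. Now (12) gives only the bound $O(h^2)$, and we need to gain a small factor. Tile $\mathbb R^4$ by cubes $Q$ of side $h$, and put $m_Q=\sup_{3Q}g$. Then $g_h\le m_Q\le g_{2h}$ on $Q$. The cubes with $m_Q\le Lh^{s/2}$ contribute $O(Lh^{s/2})$ to $\int_{B_{h,L}}g_h$.

Consider any other cube $Q$ that meets $B_{h,L}$. Let $\Pi$ be the Taylor polynomial of $q$ of degree four at its center. On $3Q$,

$$|q-\Pi|\lesssim h^s\le m_Q^2/L^2.$$

For $L_0$ large, it follows that $\sup_{3Q}|\Pi|\asymp m_Q^2$, whereas $|\Pi|\lesssim m_Q^2/L^2$ on $Q\cap B_{h,L}$.

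The inequality of Brudnyi and Ganzburg [3] states that, for a polynomial $\Pi$ of degree at most $k$, a convex body $S\subset\mathbb R^d$ and a set $E\subset S$ of positive measure,

$$\sup_S|\Pi|\le\big(4d\operatorname{Leb}(S)/\operatorname{Leb}(E)\big)^k\sup_E|\Pi|.$$

With $k=4$ and $S=3Q$, this yields

$$\operatorname{Leb}(Q\cap B_{h,L})\lesssim L^{-1/2}h^4. \tag{14}$$

Pick $x_0\in Q\cap B_{h,L}$. Equivalence of norms on polynomials of degree four gives $|\nabla\Pi|\lesssim m_Q^2/h$ on $3Q$. So, for a small constant $c>0$ and $L_0$ large, $q<m_Q^2/16$ on $Q\cap\{|x-x_0|\le ch\}$. This set has measure at least $(ch)^4$ and is contained in $B_{2h,4}$. Therefore

$$m_Qh^4\lesssim\int_{Q\cap B_{2h,4}}g_{2h}. \tag{15}$$

By (14), (15) and (12), these cubes together contribute at most a constant times $L^{-1/2}\int_{B_{2h,4}}g_{2h}\lesssim L^{-1/2}h^2$. □

*Proof of Theorem 10.* By Taylor's formula and (C2), $\|\mathbb E\widehat p_n-p\|_1\lesssim h^s\sum_vM_v=o(n^{-1/2})$. It remains to check the conditions of Theorem 3. Here $\Lambda_n=\|K\|_1$ and $r_n\asymp n^{-1/4}$. Condition (B1) follows from the Lebesgue differentiation theorem and dominated convergence.

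Let $g=\sqrt p$. Then $\sigma_n\le\|K\|_2h^{-d/2}g_h$. Take a smooth cutoff $\chi\ge0$ that equals one on $[-2,2]^d$ and is supported in $(-3,3)^d$. Apply Lemma 12, with a smaller $s$ if necessary, to each function $\chi\cdot p(v+\cdot)$, after dividing it by a constant multiple of $M_v$. This controls the part of $B_{h,L}$ in $v+[0,1]^d$, with an additional factor $M_v^{1/2}$. Since $\alpha>d$, we have $\sum_vM_v^{1/2}<\infty$. Consequently,

$$\limsup_n\int_{B_{h,L}}\sigma_n\lesssim L^{-1/2}. \tag{16}$$

Write $B=B_{h,L}$. If $x\notin B$ and $|x-y|\le h$, then $p(y)\le L^2p(x)$. By the Cauchy–Schwarz inequality,

$$\|T_n(f1_{B^c})\|_P^2\le\|K\|_1\iint|k_n(y,x)|f(x)^21_{B^c}(x)p(y)\,dy\,dx\le\|K\|_1^2L^2\|f\|_P^2.$$

On the other hand, $W(T_n(f1_B))=\int_Bf(x)W(k_n(\cdot,x))\,dx$, and $W(k_n(\cdot,x))$ has standard deviation $\sigma_n(x)$. Therefore

$$w(T_n\mathcal F_\delta)\le2\|K\|_1L\,w(\mathcal F_\delta)+2\int_B\sigma_n.$$

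Let $n\to\infty$, then $\delta\to0$, and then $L\to\infty$. By (16), condition (B2) follows.

For (B3) we use the truncation and Cauchy–Schwarz argument of [13] outside $B$. By (10), there are $b_n\to\infty$ such that

$$\sqrt n\,b_n^{-\alpha}\to0,\qquad n^{-1/2}(b_n/h)^d\to0.$$

Split $\int f\xi_n$ over the sets $B$, $B^c\cap\{|x|>b_n\}$ and $G=B^c\cap\{|x|\le b_n\}$. The first contributes at most $4\int_B\sigma_n$ to the expectation in (B3). The second contributes at most

$$8\|K\|_1\sqrt n\,\mathbb P\{|X_1|>b_n-h\}\lesssim\sqrt n\,b_n^{-\alpha}\to0.$$

On $G$ we have $\sigma_n^2\lesssim L^2h^{-d}p$. In particular, the points of $G$ where $p=0$ contribute nothing. The third contribution is thus at most

$$r_n\Big(\int_{G\cap\{p>0\}}\frac{\sigma_n^2}{p}\Big)^{1/2}\lesssim Ln^{-1/4}(b_n/h)^{d/2}\to0.$$

By (16), the upper limit of the expectation in (B3) is $O(L^{-1/2})$ for every large $L$. It is therefore zero, and Theorem 3 applies. □
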